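# A Feasible Descent Method with Polylogarithmic Total Simulation Cost for Interactive Tradeoff Exploration in Analytic Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A designer explores the tradeoffs among $l$ objectives by rescaling them repeatedly. Each scaling defines a constrained minimax problem, and each evaluation of the functions and their gradients is an expensive simulation. We give a method in which every design, simulated or reported, is feasible and no worse than its predecessor under the current scaling. We bound its *total* number of simulations over an arbitrarily long, arbitrarily chosen sequence of scalings.

If the functions are analytic, with a known bound on a complex neighborhood of the design region, then $O(\log^d(1/\varepsilon))$ simulations suffice to answer all requests with $\varepsilon$-stationary designs. Here $d\ge1$ bounds the dimension of the set of stationary designs, and no convexity, constraint qualification or second order condition is needed. For $l\ge2$ one can take $d=l-1$ for almost every affine perturbation of the problem, and for every strictly feasible convex problem with strongly convex objectives. On problems where all $l$ objectives compete, no deterministic method does better, even if it gives up feasibility and descent. In the same two cases, for functions with $r\ge2$ bounded derivatives, the cost is $O(\varepsilon^{-(l-1)/r}\log(1/\varepsilon))$ (in expectation in the perturbed case), with a lower bound that matches up to the logarithm. Only simulations are counted, and the constants depend on the problem.

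## 1. Introduction.

A design problem with competing specifications is commonly posed as

$$(P_0)\quad \min\{f_1(x),\dots,f_l(x)\}\quad\text{s.t. } g_j(x)\le0,\quad j=1,\dots,m,$$

where $x\in\mathbb R^n$. Let $X$ be the feasible set. We call the evaluation of all these functions and their gradients at one point a *simulation*. In the methodology of Nye and Tits [1], the designer picks a scaling $w=(a,b)$, which defines scaled objectives $f_i^w=a_if_i-b_i$, and the computer works on

$$P(w)\quad \min\ f^w(x)\triangleq\max_i f_i^w(x)\quad\text{s.t. }x\in X.$$

The designer inspects the outcome, changes the scaling, and continues. Panier and Tits [2] argued that the iterates should then be feasible and improving. If $w_k$ is the scaling in force at iteration $k$, this means

$$x_{k+1}\in X,\qquad f^{w_k}(x_{k+1})\le f^{w_k}(x_k).\tag{0}$$

For a fixed scaling they gave a sequential quadratic programming method satisfying (0). It converges two-step superlinearly under regularity assumptions on the solution and on the quasi-Newton matrices. Many feasible methods have followed (see e.g. [3–6]).

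These results concern one problem at a time, whereas the designer pays for the whole session. Applying them to each scaling in turn gives a bound proportional to the number of scalings tried. Reusing old simulations is known to help in sequences of related problems [7]. We ask how many simulations an entire session requires, and whether (0) increases that number.

Call $x\in X$ an $\varepsilon$-solution of $P(w)$ if it satisfies the Fritz John conditions to accuracy $\varepsilon$, as defined in section 2. We assume that the functions belong to a known bounded class on a cube that contains $X$ in its interior. Our method satisfies (0) at every point it simulates or reports. The following bounds cover the total cost of returning $\varepsilon$-solutions for any number of scalings, chosen in any way from a compact box.

* For a class of analytic functions, the cost is $O(\log^d(1/\varepsilon))$, where $d$ is the dimension of the set of stationary designs. It is $O(\log\log(1/\varepsilon))$ if $d=0$ (theorem 4).
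* One has $d\le l-1$ for almost every affine perturbation of any analytic problem, and for all strictly feasible convex analytic problems with strongly convex objectives (theorem 6). In these cases a whole tradeoff curve between two objectives costs $O(\log(1/\varepsilon))$ simulations.
* For $r\ge2$ bounded derivatives and $l\ge2$, the cost in the same two cases is $O(\varepsilon^{-(l-1)/r}\log(1/\varepsilon))$, in expectation in the perturbed case (theorem 7).
* Let the class be a ball with the problem in its interior, and suppose that all $l\ge2$ objectives have positive multipliers at every stationary point of some interior scaling. Then every deterministic method that is correct on the class needs $\Omega(\log^{l-1}(1/\varepsilon))$, respectively $\Omega(\varepsilon^{-(l-1)/r})$, simulations *on that very problem*, even if it ignores (0) (theorem 8).

The closest earlier bounds concern the computation of a whole tradeoff surface, without requirement (0). For convex problems, polyhedral approximation schemes solve $O(\varepsilon^{-(l-1)/2})$ scalar problems [8, 9]. For nonconvex unconstrained problems, the iteration bounds of [10–12] for producing approximately Pareto stationary points are, in our accuracy measure, powers of $1/\varepsilon$ with exponent between $l/2$ and $l$. Dong, Grigas and Gupta [13] need $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ gradients for a one-parameter family of unconstrained, strongly convex problems whose solution path is analytic. With constraints, the solution path is generally not differentiable, and without convexity it need not be continuous. We assume no regularity of the path. Our gain over these works is in the dependence on $\varepsilon$; our constants may grow exponentially with $n$.

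Certifying or minimizing a worst case model consistent with the data is a known principle [14–16]. So is the idea that accuracy improves faster once sampling is confined to a small region [17]. The observation exploited here is that a local minimizer of the worst case model is stationary for the true problem up to the uncertainty *at that point*. Simulations that resolve small uncertainties are therefore confined to a thin tube around the stationary set, and a thin tube has room for few of them.

Section 2 states the algorithm, section 3 proves the upper bounds, and section 4 proves the lower bounds. Section 5 discusses what remains open.

## 2. The Algorithm.

Let $D=[-1,1]^n$ and $X=\{x\in D: g_j(x)\le0\ \forall j\}$. The Euclidean norm is $|\cdot|$. Scalings are taken from a compact box $W\subset(0,1]^l\times\mathbb R^l$, which may be a single point. Let $\Delta$ be the set of $(\lambda,\mu)\in\mathbb R^l_+\times\mathbb R^m_+$ whose components sum to one. For $x\in X$ put

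$$\Theta(x,w,\lambda,\mu)=\sum_i\lambda_i\big(f^w(x)-f_i^w(x)\big)-\sum_j\mu_jg_j(x)+\frac12\Big|\sum_i\lambda_i\nabla f_i^w(x)+\sum_j\mu_j\nabla g_j(x)\Big|^2,$$

$$\theta(x,w)=\min_{(\lambda,\mu)\in\Delta}\Theta(x,w,\lambda,\mu).$$

Up to sign, $\theta$ is the usual optimality function of methods of feasible directions [18]. It is nonnegative and vanishes exactly at the Fritz John points of $P(w)$, which we call *stationary*. An *$\varepsilon$-solution* is a point $x\in X$ with $\theta(x,w)\le\varepsilon$.

If the active constraint gradients are linearly independent on $X$, as in [2], compactness keeps $\sum_i\lambda_i$ away from zero for small $\varepsilon$. In that case $\varepsilon$-solutions are approximate Kuhn-Tucker points. We do not need this assumption.

We use two kinds of function spaces.

* For an integer $r\ge2$, $\mathcal C^r$ consists of the functions on $D$ whose derivatives of order at most $r-1$ are Lipschitz. The norm is the largest of the sup norms and Lipschitz constants of these derivatives.
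* For $R>0$, $\mathcal A_R$ consists of the real functions on $D$ with a bounded holomorphic extension to $\Omega_R=\{z\in\mathbb C^n:\operatorname{dist}_\infty(z,D)<R\}$. The norm is the sup norm on $\Omega_R$.

The standing assumptions are as follows.

**H1.** All $f_i$ and $g_j$ belong to a known set $\mathcal K$ which is convex, symmetric about $0$, closed in $C^1(D)$ and bounded in $\mathcal C^2$.

**H2.** $X$ does not meet the boundary of $D$.

By the Arzelà-Ascoli theorem, $\mathcal K$ is compact in $C^1(D)$. Closed balls centered at $0$ in $\mathcal C^r$ or $\mathcal A_R$ satisfy H1. Some prior bound is unavoidable, since otherwise no new point could be guaranteed feasible. H2 holds if bounds on the design parameters are among the constraints and $D$ is slightly larger than the region they define.

**Algorithm T.**

*Parameter.* $\varepsilon\ge0$.

*Data.* $x_0\in X$.

*Step 0.* Simulate $x_0$. Set $Y_0=\{x_0\}$ and $k=0$.

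*Step 1. Models.* Choose $\hat f_i,\hat g_j\in\mathcal K$ with the same values and gradients as $f_i,g_j$ on $Y_k$. If $Y_k=Y_{k-1}$, keep the previous models. Define

$$Z_k=\{h\in2\mathcal K:\ h(y)=0,\ \nabla h(y)=0\ \ \forall y\in Y_k\},$$

$$p_k(x)=\max_{h\in Z_k}h(x),\qquad p_k(x,y)=\max_{h\in Z_k}\big(h(x)-h(y)\big),\qquad q_k(x)=\max_{h\in Z_k}|\nabla h(x)|.$$

*Step 2. Computation of a new design.* Obtain $w=w_k=(a,b)\in W$ from the designer. With $\hat f_i^w$ and $\hat f^w$ formed from the models, set

$$\gamma_i=\max\{0,\ \hat f^w(x_k)-\hat f_i^w(x_k)-2p_k(x_k)\},$$

$$\phi_i(x)=a_i\big(\hat f_i(x)-\hat f_i(x_k)+p_k(x,x_k)\big)-\gamma_i,\qquad \psi_j(x)=\hat g_j(x)+p_k(x).$$

Let $x_{k+1}$ be any local minimizer of

$$(SP)\quad\min\ \phi(x)\triangleq\max_i\phi_i(x)\quad\text{s.t. }x\in D,\quad\psi_j(x)\le0,\quad j=1,\dots,m,$$

such that $\phi(x_{k+1})\le0$.

*Step 3. Simulation and updates.* Set $e_k=8p_k(x_{k+1})+8q_k(x_{k+1})^2$.

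i) If $e_k>\varepsilon$, simulate $x_{k+1}$ and set $Y_{k+1}=Y_k\cup\{x_{k+1}\}$.

ii) Otherwise, report $x_{k+1}$ as an $\varepsilon$-solution of $P(w_k)$ and set $Y_{k+1}=Y_k$.

Increase $k$ by one and return to step 1. ∎

The main differences from the method of [2] are the following.

(1) No simulation is spent on a line search or on a second order correction, so the simulator never receives an infeasible design.

(2) The scaling may change at any iteration. The models do not depend on it, so every simulation serves all later scalings.

(3) A reported design is not simulated. The models give its objective and constraint values to within $\varepsilon/8$.

(4) $(SP)$ is a nonconvex program, but it involves no simulation and is solved only locally. It is explicit when $\mathcal K$ is the ball of radius $B$ in a reproducing kernel Hilbert space, such as the space of analytic functions with kernel $\prod_s(1-x_sy_s/4)^{-1}$. The models can then be the minimum norm Hermite interpolants. Let $G$ be the kernel of the subspace of functions that vanish on $Y_k$ together with their gradients, which is a Schur complement. Then

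$$p_k(x)^2=4B^2G(x,x),\qquad p_k(x,y)^2=4B^2\big(G(x,x)-2G(x,y)+G(y,y)\big),$$

and $q_k(x)^2$ is the largest eigenvalue of $4B^2\nabla_x\nabla_y^TG(x,y)$ at $y=x$.

## 3. Convergence analysis.

For $\delta>0$, let $N(\delta)$ be the supremum of the number of iterations with $e_k>\delta$, over all runs with $0\le\varepsilon\le\delta$. The supremum covers all starting points, all infinite sequences of scalings, and all choices allowed in steps 1 and 2. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, $\mathcal K$ and $W$, but not on $\delta$ or on the run.

**Theorem 1.**

Under H1 and H2, algorithm T is well defined. For every $k$, (0) holds and

$$\theta(x_{k+1},w_k)\le\max\{e_k,\varepsilon\}.\tag{1}$$

Moreover $N(\delta)\le C(1+\delta^{-n/2})$, where $C$ depends only on $n$ and $\mathcal K$.

*Proof.*

The errors $f_i-\hat f_i$ and $g_j-\hat g_j$ lie in $Z_k$, which is compact and symmetric. Hence, on $D$,

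$$0\le\psi_j(x)-g_j(x)\le2p_k(x).\tag{2}$$

Let $\Gamma_i=f^w(x_k)-f_i^w(x_k)\ge0$. Since all $a_i\le1$, the model value of $\Gamma_i$ is in error by at most $2p_k(x_k)$. Therefore $0\le\Gamma_i-\gamma_i\le4p_k(x_k)$. With $h=f_i-\hat f_i$,

$$\phi_i(x)-\big(f_i^w(x)-f^w(x_k)\big)=a_i\big(p_k(x,x_k)-h(x)+h(x_k)\big)+\Gamma_i-\gamma_i .$$

As $p_k(x,x_k)\le p_k(x)+p_k(x_k)$, this gives

$$0\le\phi_i(x)-\big(f_i^w(x)-f^w(x_k)\big)\le2p_k(x)+6p_k(x_k).\tag{3}$$

We show by induction that, at iteration $k$,

$$\psi_j(x_k)\le0\ \ \forall j,\qquad 8p_k(x_k)\le\varepsilon.\tag{4}$$

If $x_k$ is feasible and has been simulated, then $p_k(x_k)=0$ and $\psi_j(x_k)=g_j(x_k)\le0$. If $x_k$ was reported instead, the models and $p_k$ are those of the previous iteration, and (4) follows from steps 2 and 3 of that iteration.

Given (4), $x_k$ is feasible for $(SP)$, and $\phi(x_k)=-\min_i\gamma_i=0$. By compactness $(SP)$ has a global minimizer, so step 2 can be carried out. By (2) and (3), any admissible $x_{k+1}$ satisfies (0). This completes the induction.

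By H2, $x_{k+1}$ is interior to $D$. It is therefore an unconstrained local minimizer, with value $0$, of

$$\max\{\phi(x)-\phi(x_{k+1}),\ \psi_1(x),\dots,\psi_m(x)\}.$$

This is a maximum of $C^1$ functions indexed by the pairs $(i,h)$ and $(j,h)$ with $h\in Z_k$. The index set is compact, and values and gradients are jointly continuous. By Danskin's theorem, $0$ is a convex combination of active gradients at $x_{k+1}$. Each of these has one of the forms

$$a_i\nabla(\hat f_i+h)\ \text{ with }\phi_i(x_{k+1})=\phi(x_{k+1}),\qquad \nabla(\hat g_j+h)\ \text{ with }\psi_j(x_{k+1})=0.$$

It differs from $\nabla f_i^w$, respectively $\nabla g_j$, by at most $2q_k(x_{k+1})$. For such an index $j$, (2) gives $-g_j(x_{k+1})\le2p_k(x_{k+1})$. For such an index $i$, (3) gives

$$f^w(x_{k+1})-f^w(x_k)\le\phi_i(x_{k+1})\le f_i^w(x_{k+1})-f^w(x_k)+2p_k(x_{k+1})+6p_k(x_k).$$

Collecting the weights of the convex combination into $(\lambda,\mu)\in\Delta$ and using (4), we get

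$$\theta(x_{k+1},w)\le2p_k(x_{k+1})+6p_k(x_k)+2q_k(x_{k+1})^2\le\tfrac14e_k+\tfrac34\varepsilon,$$

which proves (1).

Finally, let $L$ be a Lipschitz constant for the gradients of the functions in $2\mathcal K$. Then $e_k\le(4L+8L^2)\operatorname{dist}(x_{k+1},Y_k)^2$. The points $x_{k+1}$ with $e_k>\delta\ge\varepsilon$ are all simulated, so their mutual distances exceed $c\sqrt\delta$. The cube $D$ holds at most $C(1+\delta^{-n/2})$ such points. ∎

Bounds on $N$ thus have two readings. If $\varepsilon>0$, the whole session uses at most $1+N(\varepsilon)$ simulations, and every iteration without a simulation reports a true $\varepsilon$-solution. If $\varepsilon=0$, then for every $\delta>0$ all but $N(\delta)$ iterations produce a $\delta$-solution for their scaling.

To replace $n$ by a smaller dimension, we record what a large $e_k$ implies. Write $\partial_0h=h$, and $\partial_\iota h$ for the partial derivatives, $\iota=1,\dots,n$. If $e_k>\delta$, there are a *witness* $h_k\in Z_k$ and a *type* $\iota\in\{0,\dots,n\}$ such that

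$$|\partial_\iota h_k(x_{k+1})|>\begin{cases}\delta/16&\text{if }\iota=0,\\[2pt] \sqrt\delta/(4\sqrt n)&\text{if }\iota\ge1.\end{cases}\tag{5}$$

The function $\partial_\iota h_k$ vanishes at all points simulated earlier. The next lemma limits how often this can happen in a finite dimensional space. It is a version of the bound on the eluder dimension of linear functions [19], proved here by the determinant exchange argument of [20].

**Lemma 2.**

Let $0<\eta\le B$ and $K>1$. Let $u_s,v_s\in\mathbb R^M$, $s=1,\dots,N$, satisfy $|u_s|_\infty\le1$, $|v_s|_\infty\le B$ and

$$|\langle v_s,u_{s'}\rangle|\le\eta\quad(s'<s),\qquad|\langle v_s,u_s\rangle|\ge KM\eta .$$

Then $N\log K\le M\log(\sqrt M\,B/\eta)$.

*Proof.*

Let $V_s$ be the largest absolute determinant of $M$ vectors chosen among $u_1,\dots,u_s$ and the coordinate vectors multiplied by $\eta/B$. Then $V_0=(\eta/B)^M$, and $V_N\le M^{M/2}$ by Hadamard's inequality.

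Let $y_1,\dots,y_M$ attain $V_{s-1}$, and write $u_s=\sum_i\alpha_iy_i$. Each $|\langle v_s,y_i\rangle|$ is at most $\eta$, so some $|\alpha_i|\ge K$. Replacing $y_i$ by $u_s$ shows that $V_s\ge KV_{s-1}$. Hence $K^N\le(\sqrt M\,B/\eta)^M$. ∎

We now suppose that the problem is analytic, and consider the set of stationary designs

$$S=\{x\in X:\ \theta(x,w)=0\text{ for some }w\in W\}.$$

It is the projection of a compact semianalytic set, hence compact and subanalytic. Its dimension $d$ is the largest dimension of an analytic submanifold contained in it. We use two classical facts [21, theorems 0.1 and 6.4].

* *Uniformization.* A nonempty compact subanalytic set of dimension $d$ is the image of a compact real analytic manifold of dimension $d$ under a real analytic map.
* *Łojasiewicz inequality.* Let $F_1,F_2$ be continuous subanalytic functions on a compact set, with $F_2=0$ wherever $F_1=0$. Then $|F_2|\le C|F_1|^\alpha$ for some $C,\alpha>0$.

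Apply the second fact to $F_1=\Theta$ and $F_2=\operatorname{dist}(x,S)$ on $X\times W\times\Delta$. We obtain $\omega>0$ such that, for all small $\delta$,

$$x\in X,\quad w\in W,\quad\theta(x,w)\le\delta\quad\Longrightarrow\quad\operatorname{dist}(x,S)\le\delta^\omega.\tag{6}$$

Degeneracy can make $\omega$ very small. The following lemma shows that this affects only a constant.

**Lemma 3.**

Let $S\subset D$ be compact and subanalytic of dimension $d$, and let $\omega,R>0$. For all small $\delta$, the tube $\{x\in D:\operatorname{dist}(x,S)\le\delta^\omega\}$ is covered by at most $C$ sets $T$, each with a map $u:T\to[-1,1]^M$, where $M\le C\log^d(1/\delta)$, such that the following holds. For every $H\in\mathcal A_{R/2}$ of norm at most $B$ there is $v\in\mathbb R^M$ with

$$|v|_\infty\le B,\qquad|H(x)-\langle v,u(x)\rangle|\le B\delta^5\quad\forall x\in T.$$

*Proof.*

Uniformize $S$ and take a chart around each point of the manifold. After rescaling the chart, the uniformizing map becomes a map $\pi$ that is holomorphic near the closed unit polydisc of $\mathbb C^d$ and real at real points. It satisfies $\pi(0)\in S$ and $|\pi-\pi(0)|_\infty<R/4$ on the polydisc. By compactness, finitely many of the sets $\pi([-\frac12,\frac12]^d)$ cover $S$.

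For small $\delta$, each point of the tube can be written, for one of these maps, as

$$x=\pi(\xi)+\tfrac R4\zeta,\qquad\xi\in[-\tfrac12,\tfrac12]^d,\quad\zeta\in\mathbb R^n,\quad|\zeta|_\infty\le\delta^{\omega/2}\le\tfrac12 .$$

Let $T$ be the set of points of the tube representable with a given $\pi$, and fix one representation for each of them.

The function $H(\pi(\xi)+R\zeta/4)$ is holomorphic and bounded by $B$ near the closed unit polydisc of $\mathbb C^{d+n}$. Its Taylor coefficients are real and, by Cauchy's estimates, bounded by $B$. Put

$$A=\lceil6\log_2(1/\delta)\rceil,\qquad A'=\lceil12/\omega\rceil .$$

Let $u(x)$ list the monomials of degree less than $A$ in each $\xi_s$ and less than $A'$ in each $\zeta_s$. Let $v$ list their Taylor coefficients. Then $M=A^d(A')^n\le C\log^d(1/\delta)$. Summing geometric series bounds the omitted terms by

$$B\,2^{d+n}\big(d\,2^{-A}+n\,\delta^{\omega A'/2}\big)\le B\,2^{d+n}(d+n)\,\delta^6 .$$

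This is at most $B\delta^5$ for small $\delta$. ∎

**Theorem 4.**

Suppose that H1 and H2 hold and that $\mathcal K$ is bounded in $\mathcal A_R$ for some $R>0$. Let $d=\dim S$. Then, for $0<\delta\le1/10$,

$$N(\delta)\le\begin{cases}C\log^d(1/\delta)&\text{if }d\ge1,\\ C\log\log(1/\delta)&\text{if }d=0.\end{cases}$$

*Proof.*

Fix a run and let $I(\delta)=\{k:\max\{\varepsilon,\delta^2\}<e_k\le\delta\}$. We claim that there is $\bar\delta\in(0,1/10]$, independent of the run, such that

$$|I(\delta)|\le C\log^d(1/\delta)\qquad\forall\,\delta\le\bar\delta.\tag{7}$$

For $k\in I(\delta)$ the point $x_{k+1}$ is simulated. By (1) and (6), it lies in the tube of lemma 3. By (5), applied with $\delta^2$ in place of $\delta$, it has a witness with $|\partial_\iota h_k(x_{k+1})|\ge2\delta^3$ when $\delta$ is small. By Cauchy's estimates, all the functions $\partial_\iota h$ with $h\in2\mathcal K$ have norm at most some $B$ in $\mathcal A_{R/2}$.

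Split $I(\delta)$ into at most $C(n+1)$ groups, according to the type $\iota$ and to a set $T$ containing $x_{k+1}$. Within one group, let $u_k=u(x_{k+1})$, and let $v_k$ be the vector that lemma 3 assigns to $\partial_\iota h_k$. If $k'<k$ are in the group, then $x_{k'+1}\in Y_k$, so

$$|\langle v_k,u_{k'}\rangle|\le B\delta^5 .$$

Since $M\delta\to0$ as $\delta\to0$, we also have, for small $\delta$,

$$|\langle v_k,u_k\rangle|\ge2\delta^3-B\delta^5\ge\delta^{-1}MB\delta^5 .$$

Lemma 2, with $\eta=B\delta^5$ and $K=1/\delta$, bounds the size of the group by

$$M\,\frac{\log(\sqrt M\,\delta^{-5})}{\log(1/\delta)}\le6M .$$

This proves (7).

Now let $\delta\ge\varepsilon$. By theorem 1, at most $C$ iterations have $e_k>\max\{\delta,\bar\delta\}$. Every other iteration with $e_k>\delta$ belongs to some $I(\bar\delta^{\,2^s})$ with $s\ge0$ and $2^s\log(1/\bar\delta)<\log(1/\delta)$. By (7), their number is at most

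$$C\sum_s\big(2^s\log(1/\bar\delta)\big)^d,$$

the sum being over these $s$. For $d\ge1$ the sum is at most $2\log^d(1/\delta)$. For $d=0$ it has at most $C\log\log(1/\delta)$ terms. ∎

For a single scaling with finitely many stationary points we have $d=0$. The doubly logarithmic bound is then the counterpart of the superlinear rate in [2]. To treat many scalings, we estimate the size of the set of almost stationary designs. For $0<t\le1$ let

$$E(t)=\{x\in X:\ \theta(x,w)\le t^2\text{ for some }w\in W\},$$

and let $\nu(t)$ be the number of closed cubes of the grid $t\mathbb Z^n$ that meet $E(t)$. We consider two cases.

* *The convex case.* The $f_i$ are strongly convex, the $g_j$ are convex, and some $\bar x\in D$ satisfies $g_j(\bar x)<0$ for all $j$.
* *The perturbed case.* Each $f_i$ and each $g_j$ is an arbitrary fixed function in $\mathcal C^2$ plus a random affine function. All coefficients of the affine functions are independent and uniform on $[-\tau,\tau]$, where $\tau>0$ is fixed.

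The second part of the next lemma is a quantitative form of the classical fact that Pareto critical sets generically have dimension at most $l-1$ (see [22]).

**Lemma 5.**

In the convex case, $\nu(t)\le Ct^{1-l}$. In the perturbed case, $\mathbb E\,\nu(t)\le Ct^{1-l}$, where $C$ depends only on $n,l,m,\tau,W$ and a bound on the $\mathcal C^2$ norms of the functions.

*Proof.*

It suffices to consider small $t$. Let $x\in E(t)$. In multipliers attaining $\theta(x,w)$, replace $\lambda_i$ by $a_i\lambda_i$ and renormalize. The $a_i$ are bounded away from zero on $W$, so we obtain $(\lambda,\mu)\in\Delta$ for which $\ell=\sum_i\lambda_if_i+\sum_j\mu_jg_j$ satisfies

$$-\sum_j\mu_jg_j(x)\le Ct^2,\qquad|\nabla\ell(x)|\le Ct.\tag{8}$$

*Convex case.* Let $\Lambda=\sum_i\lambda_i$. By convexity and (8),

$$-c(1-\Lambda)\ge\sum_j\mu_jg_j(\bar x)\ge\sum_j\mu_jg_j(x)+\Big\langle\nabla\ell(x)-\sum_i\lambda_i\nabla f_i(x),\ \bar x-x\Big\rangle\ge-C(t+\Lambda).$$

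Thus $\Lambda\ge c$ for small $t$.

For $\alpha$ in the unit simplex of $\mathbb R^l$, let $y(\alpha)$ minimize $\sum_i\alpha_if_i$ on $X$. Adding the optimality conditions for $y=y(\alpha)$ and $y'=y(\alpha')$ gives

$$c|y-y'|^2\le\Big\langle\sum_i(\alpha'_i-\alpha_i)\nabla f_i(y'),\ y-y'\Big\rangle,$$

so $y(\cdot)$ is Lipschitz. For $y=y(\lambda/\Lambda)$, strong convexity of $\ell$ and (8) give

$$\ell(x)-Ct|y-x|+c|y-x|^2\le\ell(y)\le\sum_i\lambda_if_i(y)\le\sum_i\lambda_if_i(x)\le\ell(x)+Ct^2 .$$

Hence $|y-x|\le Ct$. So $E(t)$ lies within $Ct$ of a Lipschitz image of a simplex of dimension $l-1$, and the bound follows.

*Perturbed case.* Fix a grid cube meeting $D$, and a point $z\in D$ in it. Suppose that the cube contains some $x\in E(t)$, and let $J=\{j:|g_j(x)|\le t\}$. By (8), $\sum_{j\notin J}\mu_j\le Ct$.

Set these $\mu_j$ to zero and renormalize. Then round the multipliers to a point of a fixed $t$-net of the face $\{\mu_j=0\ \forall j\notin J\}$ of $\Delta$. The net can be chosen with at most $Ct^{-(l+|J|-1)}$ points. For the rounded multipliers,

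$$\Big|\sum_i\lambda_i\nabla f_i(z)+\sum_{j\in J}\mu_j\nabla g_j(z)\Big|\le Ct,\qquad|g_j(z)|\le Ct\quad\forall j\in J.\tag{9}$$

Now fix $J$ and a point of the net. One of its components is at least $1/(l+m)$. Integrating over the linear coefficients of the corresponding function shows that the first condition in (9) has probability at most $Ct^n$. Given all the linear coefficients, the constant terms satisfy the second condition with probability at most $Ct^{|J|}$.

Summing over the net and over $J$, the cube meets $E(t)$ with probability at most $Ct^{n-l+1}$. At most $Ct^{-n}$ cubes meet $D$. ∎

**Theorem 6.**

Let $l\ge2$, and suppose that the assumptions of theorem 4 hold. In the convex case, and with probability one in the perturbed case, $d\le l-1$ and

$$N(\delta)\le C\log^{l-1}(1/\delta)\qquad(0<\delta\le1/10).$$

In the perturbed case $C$ depends on the perturbation.

*Proof.*

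The set $S$ contains a manifold of dimension $d$ and is contained in every $E(t)$. Hence $\nu(t)\ge ct^{-d}$. By lemma 5, together with Fatou's lemma in the perturbed case, $t^{l-1}\nu(t)$ has a finite lower limit along $t=2^{-s}$. So $d\le l-1$, and theorem 4 applies. ∎

Analyticity is not needed to remove $n$ and $m$ from the exponent.

**Theorem 7.**

Let $l\ge2$, $r\ge2$ and $0<\delta\le1/10$. Suppose that H1 and H2 hold with $\mathcal K$ bounded in $\mathcal C^r$. In the convex case,

$$N(\delta)\le C\delta^{-(l-1)/r}\log(1/\delta).$$

In the perturbed case, suppose that H1 and H2 hold for all perturbations with the same $\mathcal K$. Then $N(\delta)$ is at most a random variable whose expectation obeys the same bound, with $C$ depending only on $n,l,m,r,\tau,\mathcal K$ and $W$.

*Proof.*

Let $s\ge0$ be an integer and $t=2^{-s/r}$. Consider the iterations with $\max\{\varepsilon,t^r/2\}<e_k\le t^r$. Their points $x_{k+1}$ are simulated and, by (1), lie in $E(t)$. By (5) and $r/2\le r-1$, their witnesses satisfy

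$$|\partial_\iota h_k(x_{k+1})|\ge\frac{t^{r_\iota}}{32\sqrt n},\qquad\text{where }r_0=r\text{ and }r_\iota=r-1\text{ for }\iota\ge1 .$$

Divide each of the $\nu(t)$ grid cubes into cubes of side $\kappa t$, where $1/\kappa$ is an integer to be chosen. In one small cube fix a point $z\in D$. Let $u(x)\in[-1,1]^M$ list the monomials of total degree less than $r$ in $(x-z)/(\kappa t)$.

By Taylor's theorem there is a constant $B$, depending only on $n,r$ and $\mathcal K$, with the following property. For each $h\in2\mathcal K$ there is $v$ with $|v|_\infty\le B$ such that

$$|\partial_\iota h(x)-\langle v,u(x)\rangle|\le\eta\triangleq B(\kappa t)^{r_\iota}$$

at all points of $D$ in the small cube.

Choose $\kappa$ so that $(2M+1)B\kappa\le1/(32\sqrt n)$. Then $|\partial_\iota h_k(x_{k+1})|\ge(2M+1)\eta$. As in the proof of theorem 4, lemma 2 applies to the iterations with a given small cube and a given type, now with $K=2$. Their number is at most

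$$M\log_2\big(\sqrt M(\kappa t)^{-r}\big)\le C(s+1).$$

Theorem 1 takes care of the iterations with $e_k>1$. Therefore

$$N(\delta)\le C+C\sum_{s\ge0:\ 2^{-s}>\delta}(s+1)\,\nu(2^{-s/r}),$$

with $C$ depending only on $n,r$ and $\mathcal K$. Lemma 5 completes the proof. ∎

## 4. Lower bounds.

We now consider arbitrary deterministic methods. Such a method is given $\varepsilon$, $\mathcal K$ and $x_0$, and receives scalings from $W$ one at a time. It may simulate any points of $D$, feasible or not. We call it *correct* if it answers each scaling with an $\varepsilon$-solution after finitely many simulations, on every problem satisfying H1, H2 and $x_0\in X$. Algorithm T is correct for $\varepsilon>0$ if each scaling is kept until a design is reported.

A lower bound requires that there be a real tradeoff among all the objectives. We express this as follows.

**H3.** $l\ge2$, and there is a scaling $w^0=(a^0,b^0)$ such that

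i) $(a^0,b)\in W$ for all $b$ near $b^0$;

ii) if $x\in X$, $(\lambda,\mu)\in\Delta$ and $\Theta(x,w^0,\lambda,\mu)=0$, then $\lambda_i>0$ for every $i$.

For an example, take convex constraints and $f_i(x)=|x-z_i|^2$, where the $z_i$ are affinely independent and strictly feasible. Let $\bar z$ be their barycenter, $a_i^0=1$ and $b_i^0=f_i(\bar z)$. Then $\bar z$ is the only stationary point of $P(w^0)$, and its multipliers are $\lambda_i=1/l$. By compactness, H3 persists under all $C^1$-small changes of the functions.

**Theorem 8.**

Let $\mathcal K$ be the closed ball of radius $B$ about $0$ in $\mathcal A_R$ or in $\mathcal C^r$. Fix any problem satisfying H1–H3, with $x_0\in X$ and $\|f_1\|<B$. There is $c>0$ with the following property. For every small $\varepsilon>0$ there is a finite sequence of scalings on which every correct method, applied to this problem, performs at least

$$c\log^{l-1}(1/\varepsilon)\quad\text{(for }\mathcal A_R),\qquad c\,\varepsilon^{-(l-1)/r}\quad\text{(for }\mathcal C^r)$$

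simulations.

*Proof.*

We use the standard device of a change in the problem that the simulations cannot detect [23]. Here it is built from the objectives themselves. For $\beta\in\mathbb R^{l-1}$ let $w(\beta)=(a^0,b^0+(\beta,0))$, and define

$$\Phi(x)=\big(f_i^{w^0}(x)-f_l^{w^0}(x)\big)_{i=1}^{l-1}.$$

There is $\kappa\in(0,1]$ such that, with $U=[-\kappa,\kappa]^{l-1}$,

* $\|f_1\|+\kappa\le B$ and $w(U)\subset W$;
* if $\|h\|\le\kappa$ and $f_1$ is replaced by $f_1+h$, then $\Theta(x,w(\beta),\lambda,\mu)\le\kappa$ with $x\in X$, $\beta\in U$ and $(\lambda,\mu)\in\Delta$ implies $\min_i\lambda_i\ge\kappa$.

Indeed, if the second property failed along a sequence $\kappa\to0$, then $h\to0$ in $C^1(D)$, and a limit point of $(x,\lambda,\mu)$ would contradict H3.

Let $\varepsilon\le\kappa$. In any of these problems, the scaled objectives at an $\varepsilon$-solution of $P(w(\beta))$ are then all within $\varepsilon/\kappa$ of one another.

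Let $\beta$ run through a finite $\varepsilon$-net of $U$. Suppose that, on the given problem, the method simulates $y_1,\dots,y_N$ and returns the points $x(\beta)$. Then

$$|\Phi(x(\beta))-\beta|_\infty\le\varepsilon/\kappa .$$

Let $\|h\|\le\kappa$, with $h$ and $\nabla h$ vanishing at every $y_s$. The method behaves identically when $f_1$ is replaced by $f_1+h$, and it is correct on that problem too. Hence

$$|\Phi_1(x(\beta))+a_1^0h(x(\beta))-\beta_1|\le\varepsilon/\kappa .$$

It follows that, for every such $h$ and every $\bar\beta\in U$, there is $x\in D$ with

$$|\Phi(x)-\bar\beta|_\infty\le C\varepsilon,\qquad|h(x)|\le C\varepsilon.\tag{10}$$

Put $K=\lfloor N^{1/(l-1)}\rfloor+1$, so that $(K-1)^{l-1}\le N<K^{l-1}$. It remains to bound $K$ from below.

*The space $\mathcal A_R$.* The real polynomials on $\mathbb R^{l-1}$ of degree less than $K$ in each variable form a space of dimension $K^{l-1}>N$. Some nonzero $Q$ among them vanishes at every $\Phi(y_s)$. Normalize it and choose $\bar\beta\in U$ so that $\max_U|Q|=|Q(\bar\beta)|=1$. Bernstein's growth inequality, applied in each variable, gives

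$$|Q(\zeta)|\le\prod_i(1+2|\zeta_i|/\kappa)^K\qquad\forall\zeta\in\mathbb C^{l-1}.$$

Fix a polydisc containing $U$ and the bounded set $\Phi(\Omega_R)$. By this inequality and Cauchy's estimates, $Q$ and its first partial derivatives are bounded there by $A^K$, where $A>1$ does not depend on $K$ or $Q$.

The function $h=\kappa A^{-2K}(Q\circ\Phi)^2$ has norm at most $\kappa$ and vanishes with its gradient at every $y_s$. For the point $x$ in (10),

$$1\le|Q(\bar\beta)-Q(\Phi(x))|+|Q(\Phi(x))|\le CA^K(\varepsilon+\sqrt\varepsilon).$$

Hence $K\ge c\log(1/\varepsilon)$ for small $\varepsilon$.

*The space $\mathcal C^r$.* Divide $U$ into $K^{l-1}$ cubes of side $2\rho$, where $\rho=\kappa/K\le1$. One of them has no $\Phi(y_s)$ in its interior. Let $\bar\beta$ be its center. Fix a smooth function $\chi$ with compact support in $(-1,1)^{l-1}$ and equal to $1$ on $[-\frac12,\frac12]^{l-1}$. Set

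$$h=c_0\,\rho^r\,\chi\big((\Phi-\bar\beta)/\rho\big).$$

By the chain rule, $\|h\|\le\kappa$ for some $c_0>0$ independent of $\rho$. Also $h$ vanishes near every $y_s$. By (10), either $\rho/2<C\varepsilon$ or $c_0\rho^r\le C\varepsilon$. In both cases $K\ge c\,\varepsilon^{-1/r}$. ∎

## 5. Conclusion.

On analytic problems that satisfy the assumptions of theorems 6 and 8, the worst case cost of an unlimited design session is of exact order $\log^{l-1}(1/\varepsilon)$ simulations. The numbers of design parameters and of constraints do not appear in the exponent. Requiring every simulated design to be feasible and improving costs at most a constant factor, which depends on the problem. For finitely differentiable functions, theorems 7 and 8 determine the cost up to one logarithm.

Two questions remain open. For analytic problems with $d>l-1$, theorem 4 still gives a polylogarithmic bound, but we do not know whether some method satisfying (0) attains the exponent $l-1$. We also do not know whether the logarithm in theorem 7 can be removed in general. The analysis assumes exact simulations and does not count the work spent on $(SP)$, and the method has not been tested numerically.
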